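# Instance-optimal Truncation by Adding Odds: A Short Proof for Differentially Private Query Evaluation with Foreign Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Fang, Yi, Tao, and Machanavajjhala showed that a select-join-aggregate (SJA) query with non-negative integer weights, self-joins, and foreign keys can be answered under $\varepsilon$-differential privacy with no a priori bound on its sensitivity. On an instance with downward local sensitivity $DS\ge 1$, their error is at most $\frac{24\,DS}{\varepsilon}\ln\frac{4\log(2DS)}{\beta}$ with probability $1-\beta$. For queries with projection, the indirect sensitivity replaces $DS$. Their proof combines two families of linear programs with the sparse vector technique. We give a short, self-contained proof of both statements, with the same constant, using a different mechanism. Its output distribution is one formula: the odds that the output exceeds $y$ are a sum with one term per truncation threshold. Privacy follows by comparing three factors, and utility by keeping one term of the sum. The proof needs one family of linear programs, and uses neither the sparse vector technique nor composition. For a fixed query, the mechanism runs in expected polynomial time in the real-arithmetic model.

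**Additional Key Words and Phrases:** Differential privacy, SPJA query, foreign-key constraint, truncation

## 1 Introduction

Differential privacy (DP) [5] asks that the distribution of a released answer change little when one individual leaves the database. In a relational database, an individual owns every tuple that points to them through foreign keys (FKs) [9]. Even a simple query can then depend on one individual by an unbounded amount.

*Example 1.1.* Store a graph as $\texttt{Node}(\underline{\texttt{ID}})$ and $\texttt{Edge}(\texttt{src},\texttt{dst})$, let the nodes be the individuals, and count the edges. A new node may bring any number of edges, so the global sensitivity $GS_Q$ is infinite. On a given graph $\mathbf I$, however, deleting a node lowers the count by at most the maximum degree. This is the *downward local sensitivity* $DS_Q(\mathbf I)$, and we would like an error not much larger than it. □

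### 1.1 The Truncation Mechanism

A truncation method replaces $Q(\mathbf I)$ by an underestimate $Q(\mathbf I,\tau)$ of sensitivity $\tau$, which is exact once $\tau$ is large enough. For SJA queries, a linear program (LP) gives such an estimate that is exact for all $\tau\ge DS_Q(\mathbf I)$ [2, 7]. Noise of scale $\tau/\varepsilon$ makes it private. The difficulty is that the right threshold, $\tau\approx DS_Q(\mathbf I)$, is itself private.

### 1.2 The Issue with Selecting a Threshold

Dong et al. [3] give two solutions. The first, R2T, tries every power of two up to a given bound $GS_Q$. It divides the privacy budget among them, which costs a factor of $\log GS_Q$.

The second, OPT², needs no such bound and has only a doubly logarithmic overhead. Its guarantee is the main theorem of [3] (Theorem 6.8 there, and Theorem 6.13 with projection). The proof has four parts beyond the truncation LP:

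1. A second LP fractionally maximizes the number of individuals that can be kept under a threshold. Its sensitivity is bounded separately.
2. The sparse vector technique (SVT) is run on the second LP to select a threshold.
3. An iterative argument turns a solution of the second LP into a bound on the bias of the first. It is carried out again for projections.
4. The selection is composed with the Laplace mechanism.

### 1.3 Our Contributions

We prove the same theorem without these four parts. Our mechanism, *SumOdds*, never selects a threshold. It assigns to each threshold $2^i$ certain odds that the output should exceed $y$, adds these odds, and samples from the resulting distribution.

Let $Q$ be a select-project-join-aggregate (SPJA) query with non-negative integer weights, and let $\varepsilon>0$ and $\beta\in(0,1)$. We show (Theorem 4.5) that SumOdds is $\varepsilon$-DP. On each instance with indirect sensitivity $IS_Q(\mathbf I)\ge1$, with probability at least $1-\beta$ its output satisfies

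$$Q(\mathbf I)-\frac{24\,IS_Q(\mathbf I)}{\varepsilon}\ln\frac{4\log(2IS_Q(\mathbf I))}{\beta}\;\le\;\tilde Q(\mathbf I)\;\le\;Q(\mathbf I).$$

For SJA queries, $IS_Q=DS_Q$. This is the bound of OPT², with the added feature that the error is one-sided. For a fixed query, the expected running time is polynomial in the real-arithmetic model of Section 3.3.

The only outside result we use is that LPs can be solved in polynomial time [8]. Throughout, $\log$ has base 2 and $\mathbb N=\{0,1,2,\dots\}$.

### 1.4 Organization

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents SumOdds and contains the whole proof. Section 5 gives two consequences and the limits of the result.

## 2 Related Work

The privacy model is due to Kotsogiannis et al. [9]. LP truncation was introduced for graphs by Kasiviswanathan et al. [7] and extended to SPJA queries by Dong et al. [2, 3]. Our LP is a compact form of the latter, and Lemma 4.3 follows their argument. The abstract truncation properties, and the idea of racing downward-shifted estimates, come from R2T. For self-join-free sums, Dong and Yi [4] obtained a doubly logarithmic overhead on an unbounded domain, and showed that such an overhead is necessary.

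The generalized exponential mechanism of Raskhodnikova and Smith [13] selects from a finite list of scores with different sensitivities. Applied to truncation thresholds, it has an overhead that is doubly logarithmic in an a priori bound. The shifted inverse mechanism [6] and its black-box extension [10] have error governed by deletions, but they assume a finite output range.

The closest technique to ours is the random stopping method of Liu and Talwar [11], developed further in [12] and applied to heterogeneous sensitivities in [1]. It returns the best of a geometric number of private candidates. The probability of each outcome is then a ratio of three stable factors [11, Theorem 3.2], and our privacy proof is that same calculation. With random stopping, the number of repetitions is tuned to the number of candidates, which is unknown in our setting. We instead write the distribution down directly, with odds that grow exponentially below each estimate. This lets a threshold of small prior weight control the error, so infinitely many thresholds can take part.

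Logistic noise at a single scale is a known DP mechanism [14], and summable weights over infinitely many scales are a standard device. What we add is the combination in formula (3) and the resulting proof.

## 3 Preliminaries

### 3.1 Database Queries

Fix an SPJA query $Q$, possibly with self-joins. For a database instance $\mathbf I$, let $J(\mathbf I)$ be the set of join results that pass the selection predicate. Let $\pi$ be the projection onto the output variables. The query gives each projected result $p$ a weight $\psi(p)\in\mathbb N$, and its answer is

$$Q(\mathbf I)=\sum_{p\in\pi(J(\mathbf I))}\psi(p).$$

A join result $q$ inherits the weight $\psi(q):=\psi(\pi(q))$. An SJA query is the case in which $\pi$ is the identity.

### 3.2 DP in Relational Databases with FK Constraints

The tuples of the primary private relation (or relations) are called *users*. A tuple *references* a user $t$ if it equals $t$ or reaches $t$ by a chain of FKs. A join result references $t$ if one of its constituent tuples does. We write $C_t(\mathbf I)$ for the set of join results that reference $t$.

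Two instances are *neighbors* if one of them, $\mathbf I$, is obtained from the other, $\mathbf I'$, by deleting a user $t^*$ and all tuples that reference $t^*$. In that case

$$J(\mathbf I)=J(\mathbf I')\setminus C_{t^*}(\mathbf I'),\tag{1}$$

and each surviving join result references the same users in both instances. A mechanism $\tilde Q$ with values in $\mathbb N$ is *$\varepsilon$-DP* if $\Pr[\tilde Q(\mathbf I)=y]\le e^{\varepsilon}\Pr[\tilde Q(\mathbf I')=y]$ for all $y$ and all neighbors, taken in either order.

The *downward local sensitivity* $DS_Q(\mathbf I)$ is the largest decrease in $Q(\mathbf I)$ caused by deleting one user. The *indirect sensitivity* is

$$IS_Q(\mathbf I)=\max_t\sum_{q\in C_t(\mathbf I)}\psi(q).$$

Both are 0 if there are no users. By (1), they are equal for SJA queries.

### 3.3 Model of Computation

The query is fixed, so $J(\mathbf I)$ can be computed in polynomial time. Arithmetic and comparisons on reals, the exponential function, and a uniform draw from $(0,1)$ have unit cost. This is the usual idealization, and exact sampling of the Laplace noise in [3] relies on it too.

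## 4 SumOdds: Instance-Optimal Truncation

SumOdds works with any real-valued truncation method $Q(\mathbf I,\tau)$, defined for positive integers $\tau$, that has the following properties.

- **(P1)** $|Q(\mathbf I,\tau)-Q(\mathbf I',\tau)|\le\tau$ for all neighbors $\mathbf I,\mathbf I'$.
- **(P2)** $0\le Q(\mathbf I,\tau)\le Q(\mathbf I)$.
- **(P3)** For each $\mathbf I$ there is a $\tau^*(\mathbf I)\ge1$ such that $Q(\mathbf I,\tau)=Q(\mathbf I)$ whenever $\tau\ge\tau^*(\mathbf I)$.

These are the properties used by R2T, without the upper bound on $\tau^*$. The mechanism is not given $\tau^*(\mathbf I)$. We construct a suitable method in Section 4.1.

Let $a=\varepsilon/3$. For $i\ge1$ and $x\ge0$, define

$$w_i=\frac\beta2\left(\frac1{i^3}-\frac1{(i+1)^3}\right),\qquad h_i(x)=\max\{2,\;e^{ax/2^i}\}.$$

The weights sum to $\beta/2$, and $w_i\ge\frac{3\beta}{2(i+1)^4}$ by the mean value theorem. Since $e^{ax/2^i}\le h_i(x)\le2e^{ax/2^i}$, we have

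$$\frac{h_i(x)}{h_i(x')}\le 2e^{a(x-x')/2^i}\qquad\text{for all }x,x'\ge0.\tag{2}$$

SumOdds returns a random $\tilde Q(\mathbf I)\in\mathbb N$ such that, for every $y\in\mathbb N$,

$$\boxed{\;\Pr[\tilde Q(\mathbf I)\le y]=\frac1{1+\Lambda(y)},\qquad\text{where}\quad\Lambda(y)=\sum_{i\ge1}w_i\,\frac{h_i(Q(\mathbf I,2^i))}{h_i(y)}.\;}\tag{3}$$

Thus $\Lambda(y)$ is the odds that the output exceeds $y$. By (P2), the $i$th term is at most $w_ih_1(Q(\mathbf I))$. Each term is non-increasing in $y$ and tends to 0. Hence $\Lambda$ is finite and non-increasing, and it tends to 0 by dominated convergence. So (3) defines a distribution, which we sample by inversion.

> **Algorithm 1: SumOdds**
> **Input:** $\mathbf I,\varepsilon,\beta,Q$
> 1. Draw $U$ uniformly from $(0,1)$.
> 2. **Return** the least $y\in\mathbb N$ with $1/(1+\Lambda(y))\ge U$.

**Lemma 4.1.** *Under (P1) and (P2), SumOdds is $\varepsilon$-DP.*

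*Proof.* Call a non-negative function of the instance *stable* if its value on any instance is at most $e^a$ times its value on any neighbor. Non-negative linear combinations of stable functions are stable, provided the coefficients do not depend on the instance.

By (P1), each $h_i(Q(\mathbf I,2^i))$ is stable. Therefore $1+\Lambda(y)$ is stable. For $y\ge1$, so is

$$\Lambda(y-1)-\Lambda(y)=\sum_{i\ge1}w_i\left(\frac1{h_i(y-1)}-\frac1{h_i(y)}\right)h_i(Q(\mathbf I,2^i)),$$

because $h_i$ is non-decreasing. By (3), the output 0 has probability $1/(1+\Lambda(0))$, and an output $y\ge1$ has probability

$$\frac{\Lambda(y-1)-\Lambda(y)}{(1+\Lambda(y-1))\,(1+\Lambda(y))}.$$

Each probability involves at most three stable factors, so it changes by a factor of at most $e^{3a}=e^\varepsilon$ between neighbors. □

**Utility Analysis.** For intuition, ignore the 2 in $h_i$, whose only purpose is to make the series easy to evaluate. Taken alone, the $i$th term of $\Lambda$ describes logistic noise of scale $2^i/a$ around $Q(\mathbf I,2^i)-(2^i/a)\ln(1/w_i)$. This is a downward-shifted estimate, like those in R2T. At $y=Q(\mathbf I)$, all the terms together are small, so the output rarely overshoots. A little below $Q(\mathbf I)$, the term with $2^i\approx\tau^*(\mathbf I)$ is already large, so the output rarely falls far short.

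**Theorem 4.2.** *Under (P2) and (P3), on any instance $\mathbf I$, with probability at least $1-\beta$,*

$$Q(\mathbf I)-\frac{24\,\tau^*(\mathbf I)}{\varepsilon}\ln\frac{4\log(2\tau^*(\mathbf I))}{\beta}\;\le\;\tilde Q(\mathbf I)\;\le\;Q(\mathbf I).$$

*Proof.* At the integer $y=Q(\mathbf I)$, every ratio in (3) is at most 1 by (P2). Hence

$$\Pr[\tilde Q(\mathbf I)>Q(\mathbf I)]\le\Lambda(Q(\mathbf I))\le\sum_i w_i=\beta/2.$$

For the other side, put $L=\log(2\tau^*(\mathbf I))\ge1$ and $k=\lfloor L\rfloor$. Then $\tau^*(\mathbf I)<2^k\le2\tau^*(\mathbf I)$ and $k+1\le 2L$. Let $\Delta=\frac{24\tau^*(\mathbf I)}{\varepsilon}\ln\frac{4L}\beta$, so that $a\Delta/2^k\ge4\ln(4L/\beta)$.

If $Q(\mathbf I)\le\Delta$, the lower bound holds trivially. Otherwise, let $y\in\mathbb N$ be the largest integer strictly below $Q(\mathbf I)-\Delta$. Keep only the $k$th term of $\Lambda(y)$, in which $Q(\mathbf I,2^k)=Q(\mathbf I)$ by (P3). Using (2),

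$$\Pr[\tilde Q(\mathbf I)\le y]\le\frac1{\Lambda(y)}\le\frac{h_k(y)}{w_k\,h_k(Q(\mathbf I))}\le\frac{2e^{-a\Delta/2^k}}{w_k}\le2\left(\frac\beta{4L}\right)^{4}\cdot\frac{2(2L)^4}{3\beta}=\frac{\beta^3}{12}.$$

The two failure probabilities sum to less than $\beta$. □

### 4.1 Truncation for SJA and SPJA Queries

One LP serves both kinds of query. It has a variable $u_q\ge0$ for each $q\in J(\mathbf I)$, and we let $Q(\mathbf I,\tau)$ be its optimal value:

$$\begin{aligned}
\text{maximize}\quad&\sum_{q\in J(\mathbf I)}u_q\\
\text{subject to}\quad&\sum_{q\in C_t(\mathbf I)}u_q\le\tau&&\text{for each user }t,\\
&\sum_{q:\,\pi(q)=p}u_q\le\psi(p)&&\text{for each }p\in\pi(J(\mathbf I)).
\end{aligned}$$

**Lemma 4.3.** *This $Q(\mathbf I,\tau)$ satisfies (P1)–(P3) with $\tau^*(\mathbf I)=\max\{1,IS_Q(\mathbf I)\}$.*

*Proof.* The zero vector is feasible, and summing the second family of constraints bounds the objective by $Q(\mathbf I)$. This gives (P2).

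For (P3), choose one preimage $q$ of each $p$, set $u_q=\psi(p)=\psi(q)$, and set all other variables to 0. The objective is $Q(\mathbf I)$. The sum for each user is at most $IS_Q(\mathbf I)$, so this solution is feasible when $\tau\ge IS_Q(\mathbf I)$.

For (P1), let $\mathbf I$ be obtained from $\mathbf I'$ by deleting $t^*$. A feasible solution for $\mathbf I$, padded with zeros, is feasible for $\mathbf I'$. Conversely, a feasible solution for $\mathbf I'$, restricted to $J(\mathbf I)$, is feasible for $\mathbf I$. By (1), the restriction drops exactly the variables in the constraint of $t^*$, and these sum to at most $\tau$. Therefore

$$Q(\mathbf I,\tau)\le Q(\mathbf I',\tau)\le Q(\mathbf I,\tau)+\tau.\qquad\square\tag{4}$$

### 4.2 A Polynomial Time Algorithm

It remains to carry out line 2 of Algorithm 1. The series has a closed-form tail, so a binary search suffices.

**Lemma 4.4.** *With the truncation of Section 4.1, SumOdds can be run by computing $J(\mathbf I)$, $Q(\mathbf I)$, and $IS_Q(\mathbf I)$, solving at most $\log\tau^*(\mathbf I)$ LPs, and performing an expected $O(\log^2B)$ further operations, where $B=2+Q(\mathbf I)+\varepsilon+1/\varepsilon$.*

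*Proof.* An LP is needed only when $2^i<\tau^*(\mathbf I)$, since otherwise $Q(\mathbf I,2^i)=Q(\mathbf I)$.

To evaluate $\Lambda(y)$, take the least $n\in\mathbb N$ with $2^n\ge a\max\{Q(\mathbf I),y\}$. For $i>n$, both values of $h_i$ in (3) equal 2, because $e^{1/2}<2$. These terms therefore sum to exactly $\beta/(2(n+1)^3)$, and only $n$ terms remain.

Test $y=0,1,2,4,\dots$ until the condition in line 2 holds, and then bisect. Let $y_m=Q(\mathbf I)+\lceil4^m/a\rceil$, and let $N$ be the least $m\ge1$ with $\tilde Q(\mathbf I)\le y_m$. The search makes $O(N+\log B)$ evaluations, each with $O(N+\log B)$ terms. In $\Lambda(y_m)$, bound the ratios with $i\le m$ by (2) and the others by 1. This gives

$$\Pr[N>m]\le\Lambda(y_m)\le e^{-2^m}+(m+1)^{-3}.$$

Hence $\mathbb E[N^2]=O(1)$, and the claim follows. □

Each LP has polynomial size and can be solved in polynomial time [8]. Lemmas 4.1, 4.3, and 4.4, together with Theorem 4.2, now give the main theorem.

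**Theorem 4.5.** *Fix an SPJA query $Q$ with non-negative integer weights. For any $\varepsilon>0$ and $\beta\in(0,1)$, SumOdds is $\varepsilon$-DP over all instances that satisfy the FK constraints. In the model of Section 3.3, its expected running time is polynomial in the size of $\mathbf I$ and in $|\log\varepsilon|$. On any instance with $IS_Q(\mathbf I)\ge1$, with probability at least $1-\beta$,*

$$0\le Q(\mathbf I)-\tilde Q(\mathbf I)\le\frac{24\,IS_Q(\mathbf I)}{\varepsilon}\ln\frac{4\log(2IS_Q(\mathbf I))}{\beta}.$$

*If $Q$ is an SJA query, then $IS_Q(\mathbf I)=DS_Q(\mathbf I)$ in this bound.*

When $IS_Q(\mathbf I)=0$, the bound is undefined, both here and in [3]. In that case, if every join result references some user, then $Q(\mathbf I)=0$, and SumOdds returns 0 with probability at least $1-\beta/2$.

## 5 Additional Discussion

**A smaller constant.** By (4), adding a user can only increase the LP values. The three stable factors in Lemma 4.1 then all move upward, one in the numerator and two in the denominator. Their ratio changes by a factor in $[e^{-2a},e^{a}]$. For LP truncation we may therefore take $a=\varepsilon/2$, and the same proof gives Theorem 4.5 with 16 in place of 24.

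**Comparison with R2T.** Theorem 4.2 applies to any method with (P1)–(P3). Suppose that $1\le\tau^*(\mathbf I)\le GS_Q$, and write $g=\log GS_Q$. The one-sided error bound of R2T is $4g\ln(g/\beta)\,\tau^*(\mathbf I)/\varepsilon$ [3, Theorem 5.1]. For $g\ge12$, our bound is no larger, since $24\ln(4(g+1)/\beta)\le48\ln(g/\beta)\le 4g\ln(g/\beta)$.

**Limits of the result.** Like the theorem of [3], ours bounds the error with probability $1-\beta$ and says nothing about its expectation. In fact, the upper tail of SumOdds decays only polynomially in $\log y$, so its output has infinite mean. Privacy refers to the released value, not to the running time. We have not evaluated SumOdds experimentally.
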